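# A note on how many schedules serve every common due date in the single machine weighted tardiness problem

Claude

*Autonomous unpublished manuscript*

**keywords:** Approximation algorithms; Scheduling problem; Solution portfolios

## 1 Introduction

A single machine processes $n$ jobs from time zero, without preemption or idle time. Job $j$ has a positive integer processing time $p_j$ and a positive integer weight $w_j$, and $P=\sum_j p_j$. If job $j$ completes at time $C_j^S$ in a schedule $S$, the total weighted tardiness of $S$ for a common due date $d\ge 0$ is

$$\sum_{j=1}^n w_j\,(C_j^S-d)^+ .$$

For a given $d$, minimizing this value is NP-hard [13]. Kellerer–Strusevich [6] found a fully polynomial-time approximation scheme, and Kabasawa–Murata–Shigeno [4] made it strongly polynomial. For faster schemes, see Kacem [5] and Kianfar–Moslehi [7].

The first algorithm of [4] uses $d$ only to discard infeasible states and to evaluate the final ones. If the discarding is omitted, a single run produces a list that contains a nearly optimal schedule for *every* due date. We ask how short such a list can be.

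Following Gupta–Moondra–Singh [3], call a set of schedules an *$\alpha$-portfolio* if, for each real $d\ge0$, one of its members costs at most $\alpha$ times the optimum for $d$. Let $r_k$ be the least $\alpha$ such that every instance has an $\alpha$-portfolio of at most $k$ schedules. Let $K(\varepsilon)$ be the least $k$ with $r_k\le 1+\varepsilon$.

The closest earlier result is that of Epstein et al. [2], whose universal sequence gives $r_1\le4$. At the other extreme, the list obtained from [4] has ratio $1+\varepsilon$, but its size grows with $n$ and with the input numbers. Sampling the due dates at which the optimum has grown by a factor $1+\varepsilon$ gives size $\mathrm O(\varepsilon^{-1}\log(P\sum_j w_j))$. None of these bounds shows that $K(\varepsilon)$ is finite for small $\varepsilon$, and we know of no earlier bound that does.

We prove that

$$1+\frac{\ln k+1}{k}\ \le\ r_k\ \le\ 1+\frac{\ln k+\ln\ln k+\mathrm O(1)}{k},$$

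where the lower bound holds for all $k$ and the upper bound for all $k$ above an absolute constant. Consequently, as $\varepsilon\to0$,

$$K(\varepsilon)=\frac1\varepsilon\Big(\ln\frac1\varepsilon+\Theta\big(\ln\ln\tfrac1\varepsilon\big)\Big).$$

Thus the number of schedules needed is bounded independently of $n$ and of the input numbers. The portfolio can be found with a number of arithmetic operations polynomial in $n$ and $k$. We also show that the result fails for a random due date: for distributions on just two values, ratio $6/5$ can require $\Omega(\log n)$ schedules.

Section 2 adapts two known constructions. Section 3 builds the portfolio, and Section 4 proves the lower bounds.

## 2 Previous Work

We assume $n\ge2$ and read schedules backwards. A *sequence* $\sigma$ lists all jobs, from the last processed to the first processed. For a set or list $A$ of jobs, $p(A)$ is its total processing time, called its *length*, and $w(A)$ is its weight. We put $t=P-d$. Only $0<t\le P$ needs to be considered.

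Let $W_\sigma(t)$ be the weight of the shortest prefix of $\sigma$ with length at least $t$. This prefix consists of the tardy jobs, so the total weighted tardiness is

$$T_\sigma(t)=\int_0^t W_\sigma(x)\,dx .$$

The function $T_\sigma$ is increasing, convex and piecewise linear, with left derivative $W_\sigma$. Define

$$F(t)=\min_\sigma T_\sigma(t),\qquad U(t)=\min_\sigma W_\sigma(t).$$

Both functions are nondecreasing, and $F(t)\ge\int_0^tU(x)\,dx$.

For a list $\pi$ of only some of the jobs, we define $W_\pi$ and $T_\pi$ in the same way on $(0,p(\pi)]$. The concatenation $\pi\sigma$ is $\pi$ followed by those jobs of $\sigma$ that are not in $\pi$. It satisfies $W_{\pi\sigma}=W_\pi$ on $(0,p(\pi)]$, and

$$W_{\pi\sigma}(t)\le w(\pi)+W_\sigma(t)\qquad(0<t\le p(\sigma)).\tag{1}$$

The first construction is the trimming technique of [4, 8], run without a due date.

**Lemma 1** *For $0<\theta\le1$, one can find in $\mathrm O(n^6\theta^{-2}\log^2n\log(n/\theta))$ time a set $Q$ of $\mathrm O(n^5\theta^{-2}\log^2 n)$ sequences with the following property. For every sequence $\sigma$ and every $t$, some $\sigma'\in Q$ satisfies $T_{\sigma'}(t)\le(1+\theta)T_\sigma(t)$ and $W_{\sigma'}(t)\le(1+\theta)W_\sigma(t)$.*

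*Proof.* Take each job $s$ in turn, and number the other jobs $1,\dots,n-1$ by nonincreasing $p_j/w_j$. For a set $A$ of these jobs, let

$$Z(A)=\sum_{i,j\in A,\ i\le j}w_ip_j .$$

By Smith's rule [12], $Z(A)$ is the minimum of $T_\pi(p(A))$ over the orders $\pi$ of $A$, and index order attains it.

Let $\nu=\theta/(2n)$ and start from $X=\{\emptyset\}$. For $j=1,\dots,n-1$, do the following. Add $A\cup\{j\}$ to $X$ for every $A\in X$. Sort $X$ by $w$, and open a new group whenever the value exceeds $1+\nu$ times the first value of the current group. Subdivide each group by $Z$ in the same way. Keep one longest set from each subgroup.

We have $Z(A\cup\{j\})=Z(A)+p_j(w(A)+w_j)$ for $A\subseteq\{1,\dots,j-1\}$. By induction, after iteration $j$ every $A\subseteq\{1,\dots,j\}$ has a representative $B\in X$ with

$$p(B)\ge p(A),\qquad w(B)\le(1+\nu)^jw(A),\qquad Z(B)\le(1+\nu)^jZ(A).$$

For each final $B\in X$, put into $Q$ a sequence that begins with $B$ in index order, followed by $s$.

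Suppose that the shortest prefix of $\sigma$ with length at least $t$ consists of a set $A$ followed by $s$. Then $W_\sigma(t)=w(A)+w_s$ and

$$T_\sigma(t)\ge Z(A)+(w(A)+w_s)(t-p(A)).$$

The representative $B$ of $A$ satisfies $t\le p(B)+p_s$. Hence its sequence $\sigma'$ has $W_{\sigma'}(t)\le w(B)+w_s$ and

$$T_{\sigma'}(t)\le Z(B)+(w(B)+w_s)(t-p(B))^+ .$$

Since $(1+\nu)^n\le1+\theta$, the property follows.

It remains to count the groups. For $i\le j$ we have $(w_ip_j)^2\le(w_ip_i)(w_jp_j)$. So a nonzero $Z(A)$ lies in one of the intervals $[w_jp_j,\,n^2w_jp_j]$, and a nonzero $w(A)$ lies in one of the intervals $[w_j,\,nw_j]$. Each grouping therefore creates $\mathrm O(n\nu^{-1}\log n)$ parts, and $|X|=\mathrm O(n^4\theta^{-2}\log^2n)$. There are fewer than $n^2$ iterations in all, which gives the time bound. ∎

The second construction is the doubling method of Epstein et al. [2].

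**Lemma 2** *If $\theta\le1/4$, one can find within the same time bound a sequence $\kappa$ with $W_\kappa\le5U$, and hence $T_\kappa\le5F$.*

*Proof.* Consider all prefixes of members of $Q$, sorted by weight, and let $A_0$ be empty. While $p(A_{i-1})<P$, let $u_i$ be the least weight of a prefix longer than $A_{i-1}$, and let $A_i$ be a longest prefix of weight at most $2u_i$. Then $u_{i+1}>2u_i$. Put $\kappa=A_1A_2\cdots$. For $p(A_{i-1})<t\le p(A_i)$, Lemma 1 gives $u_i\le(1+\theta)U(t)$. Thus $W_\kappa(t)\le2(u_1+\dots+u_i)\le4u_i\le5U(t)$. ∎

## 3 Portfolio Algorithm

We cut the range of $t$ into intervals, each served by one short list of jobs, and deal these lists cyclically to $k$ sequences. Cyclic dealing is borrowed from the scheduling of contract algorithms [1], where the items dealt are numbers chosen to grow geometrically. Here an earlier list contributes both its tardiness and its weight, and either quantity can stay nearly constant while the other grows. The main task is to show that both become negligible after $k$ intervals (Lemma 5).

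We first merge two sequences. This is the familiar time-sharing device (see, for example, [11]), with weight in the role of time.

**Lemma 3** *For sequences $\sigma,\pi$ and $0<\theta<1$, one can find in $\mathrm O(n\log n)$ time a sequence $\mu$ with $W_\mu\le\min\{W_\sigma/(1-\theta),\,W_\pi/\theta\}$.*

*Proof.* Let $c_j^\sigma$ be the weight of the prefix of $\sigma$ that ends with job $j$. Obtain $\mu$ by sorting the jobs by the key $\min\{c_j^\sigma/(1-\theta),\,c_j^\pi/\theta\}$. The jobs with key at most $u$ form a prefix of $\mu$. This prefix is the union of the longest prefix of $\sigma$ with weight at most $(1-\theta)u$ and the longest prefix of $\pi$ with weight at most $\theta u$. Its weight is at most $u$. For $u=\min\{W_\sigma(t)/(1-\theta),\,W_\pi(t)/\theta\}$, its length is at least $t$. ∎

It follows that no sequence can accumulate tardiness much more slowly than the optimum does.

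**Lemma 4** *For every sequence $\sigma$ and $0\le x\le t\le P$,*

$$\sqrt{F(t)}\le\sqrt{F(x)}+\sqrt{T_\sigma(t)-T_\sigma(x)} .$$

*Proof.* Merge $\sigma$ with a sequence $\pi$ that is optimal for $x$. Use the bound $W_\pi/\theta$ on $(0,x]$ and the bound $W_\sigma/(1-\theta)$ on $(x,t]$. This gives

$$F(t)\le \frac{F(x)}{\theta}+\frac{T_\sigma(t)-T_\sigma(x)}{1-\theta}.$$

Now take the infimum over $\theta$. ∎

We fix the parameters

$$\delta=\frac1k,\qquad M=2\lceil\log_2k\rceil+2,\qquad \gamma=\frac{\delta}{M+1},\qquad b=1+\frac\beta k,$$

where $\beta$ is the least positive integer with $b^{k-1}\ge10^7/\gamma$. Then $\beta=\ln k+\ln\ln k+\mathrm O(1)$. We assume that $k\ge10$ and $b^{\log_2k}\le2$, which holds for all sufficiently large $k$. In particular, $b\le 2$. The constants have not been optimized.

Let $\sigma[u]$ denote the longest prefix of $\sigma$ with weight at most $u$. The algorithm is the following.

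**step 0** Compute $Q$ and $\kappa$ with $\theta=\delta/3$. Merge each $\sigma\in Q$ with $\pi=\kappa$ by Lemma 3, using the same $\theta$. Let $R$ be the resulting set, and let $G(t)=\min_{\sigma\in R}T_\sigma(t)$.

**step 1** Set $t=P$. While $t>0$, choose $\sigma\in R$ with $T_\sigma(t)=G(t)$, record $(t,\sigma)$, and replace $t$ by the largest $t'\in[0,t)$ with $T_\sigma(t')\ge bG(t')$. Number the records $(t_i,\sigma_i)$ so that $0=t_0<t_1<\dots<t_m=P$.

**step 2** For $i=1,\dots,m$, put $V_i=W_\kappa(t_i)$. Let $\pi_i$ be the shortest prefix of the concatenation $\sigma_i[MV_i]\,\kappa$ with length at least $t_i$.

**step 3** For $l=1,\dots,k$, output $\omega_l=\pi_l\,\pi_{l+k}\,\pi_{l+2k}\cdots\kappa$, using the indices that do not exceed $m$.

Since $(1+\delta/3)/(1-\delta/3)\le1+\delta$, Lemmas 1–3 give

$$F\le G\le(1+\delta)F,\qquad T_\sigma\le15kF\quad(\sigma\in R).\tag{2}$$

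In step 1, the points of $[0,t]$ at which $T_\sigma\ge bG$ form a closed set that contains $0$ but not $t$. So $t'$ exists, and equality holds there by continuity. Writing $g_i=G(t_i)$, we obtain

$$T_{\sigma_i}(t_i)=g_i,\qquad T_{\sigma_i}(t_{i-1})=bg_{i-1},\qquad T_{\sigma_i}\le bG\ \text{ on }[t_{i-1},t_i].\tag{3}$$

In particular, $g_i\ge bg_{i-1}$. Since $G(t)\ge t$, step 1 eventually reaches $t\le1$. Every $T_\sigma$ is linear on $[0,1]$, so step 1 then stops after at most one more round.

Put $H=T_\kappa$, so that $F\le H\le5F$. For $h\ge1$, the line

$$\ell_h(t)=H(t_h)+V_h(t-t_h)$$

supports the convex function $H$ at $t_h$. We shall see that the cost caused by $\pi_h$ at a later point $t$ is at most $(M+1)\ell_h(t)$.

**Lemma 5** *If $h\ge1$ and $h'=h+k-1\le m$, then $\ell_h(t_{h'})\le\gamma H(t_{h'})$.*

*Proof.* For $i>h$, define

$$y_i=\frac{g_i}{F(t_h)},\qquad a_i=\frac{g_i}{t_i-t_h}.$$

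The $y_i$ increase, and $y_i\ge b^{i-h}$. Also $a_i\ge U(t_h)\ge V_h/5$, because $g_i\ge\int_{t_h}^{t_i}U(x)\,dx$. We show that $a_i$ grows almost as fast as $b^i$.

By Lemma 4 and (2), every sequence $\sigma$ satisfies

$$T_\sigma(t_i)-T_\sigma(t_h)\ \ge\ F(t_i)-2\sqrt{F(t_i)F(t_h)}\ \ge\ \big(1-\delta-2y_i^{-1/2}\big)g_i.\tag{4}$$

Let $i_0$ be the least index with $b^{i_0-h}\ge400$. Then $h<i_0\le h'$ and $b^{i_0-h}\le800$. Fix $i$ with $i_0\le i<h'$, so that $y_i\ge400$. Put $\sigma=\sigma_{i+1}$ and

$$\lambda=\frac{t_i-t_h}{t_{i+1}-t_h},\qquad q=\frac{g_{i+1}}{bg_i}\ge1,\qquad \eta=\frac{T_\sigma(t_h)}{g_{i+1}}.$$

Then $a_{i+1}/a_i=bq\lambda$. Inequality (4) for the index $i+1$ gives

$$\eta\le\delta+2y_{i+1}^{-1/2}\le1/5 .$$

By (3) and the convexity of $T_\sigma$, we have $bg_i\le(1-\lambda)T_\sigma(t_h)+\lambda g_{i+1}$, that is,

$$q\lambda(1-\eta)\ge1-q\eta.\tag{5}$$

In each of the following three cases we define a loss $\xi_i\in[0,1/4]$.

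*Case 1: $y_{i+1}\le2y_i$.* By (5), $a_{i+1}/a_i\ge b(1-\xi_i)$ with $\xi_i=(q-1)\eta/(1-\eta)$. Here $q-1\le(y_{i+1}-y_i)/y_i\le1$, so $\xi_i\le1/4$. Moreover,

$$\frac{q-1}{\sqrt{y_{i+1}}}\le\frac{y_{i+1}-y_i}{y_i\sqrt{y_{i+1}}}\le(1+\sqrt2)\big(y_i^{-1/2}-y_{i+1}^{-1/2}\big).$$

Hence $\xi_i\le2\delta+7(y_i^{-1/2}-y_{i+1}^{-1/2})$. By telescoping, the second terms sum to at most $7/20$ over all indices of this case.

*Case 2: $y_{i+1}>2y_i$ and $y_i\ge60k$.* By (2), $q\eta=T_\sigma(t_h)/(bg_i)\le15k/y_i$. Thus (5) gives $a_{i+1}/a_i\ge b(1-\xi_i)$ with $\xi_i=15k/y_i\le1/4$. The value $y_i$ more than doubles between successive indices of this case, so these losses sum to at most $1/2$.

*Case 3: $y_{i+1}>2y_i$ and $y_i<60k$.* By convexity and (4),

$$a_{i+1}\ge\frac{T_\sigma(t_{i+1})-T_\sigma(t_h)}{t_{i+1}-t_h}\ge\frac{T_\sigma(t_i)-T_\sigma(t_h)}{t_i-t_h}\ge(1-\xi_i)a_i,$$

where $\xi_i=\delta+2y_i^{-1/2}\le1/5$. The factor $b$ is lost here, but this case occurs at most $1+\log_2(60k/400)\le\log_2k$ times. Its terms $2y_i^{-1/2}$ sum to at most $0.1/(1-2^{-1/2})<7/20$.

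There are fewer than $k$ indices $i$, so the multiples of $\delta$ contribute at most $2$ in total. Therefore $\sum_i\xi_i<4$, and

$$\prod_i(1-\xi_i)\ge\exp\Big(-\tfrac43\sum_i\xi_i\Big)\ge e^{-6}.$$

Multiplying the estimates, we obtain

$$a_{h'}\ \ge\ \frac{V_h}{5}\cdot b^{h'-i_0}\cdot b^{-\log_2k}\cdot e^{-6}\ \ge\ \frac{V_h\,b^{k-1}}{8000\,e^6}.$$

We also have $H(t_h)\le5g_h\le5b^{-(k-1)}g_{h'}$ and $g_{h'}\le2H(t_{h'})$. Consequently,

$$\ell_h(t_{h'})=H(t_h)+\frac{V_h\,g_{h'}}{a_{h'}}\le\frac{2(5+8000e^6)}{b^{k-1}}H(t_{h'})\le\frac{10^7}{b^{k-1}}H(t_{h'})\le\gamma H(t_{h'}).\qquad∎$$

Next we show that step 2 produces light lists at little extra cost.

**Lemma 6** *We have $w(\pi_i)\le(M+1)V_i$, and $T_{\pi_i}(t)\le T_{\sigma_i}(t)+8\delta F(t)$ for $0<t\le t_i$.*

*Proof.* The first claim follows from (1). Write $\sigma=\sigma_i$, $V=V_i$ and $f=F(t_i)$. The points of $(0,t_i]$ at which $W_\sigma>u$ form an interval with right end $t_i$, possibly empty. Let $z(u)$ be its length.

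Within $(0,t_i]$, we have $W_{\sigma[u]\kappa}=W_\sigma$ outside this interval, and $W_{\sigma[u]\kappa}\le u+V$ inside it by (1). So the difference $W_{\sigma[u]\kappa}-W_\sigma$ is at most $V$ on this interval, and at most $-V$ where $W_\sigma>u+2V$. By (2) and (3),

$$-\delta f\le T_{\sigma[u]\kappa}(t_i)-T_\sigma(t_i)\le Vz(u)-2Vz(u+2V).$$

Thus $Vz(u+2V)\le(Vz(u)+\delta f)/2$. Also $2Vz(2V)\le T_\sigma(t_i)\le2f$. By induction, $Vz(2(l+1)V)\le(2^{-l}+\delta)f$ for every integer $l\ge0$. Taking $l=\lceil\log_2k\rceil$ gives $Vz(MV)\le2\delta f$.

If $W_\sigma(t)\le MV$, then $T_{\pi_i}(t)=T_\sigma(t)$. Otherwise $t_i-t\le z(MV)$, and

$$T_{\pi_i}(t)\le T_\sigma(t)+Vz(MV)\le T_\sigma(t)+2\delta f .$$

In this case $H(t_i)-H(t)\le V(t_i-t)\le2\delta f\le f/4$. Lemma 4, applied to $\kappa$, then gives $f\le4F(t)$. ∎

The two lemmas yield the approximation ratio.

**Theorem 7** *The sequences $\omega_1,\dots,\omega_k$ form a $(b+20/k)$-portfolio. Hence, for all sufficiently large $k$,*

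$$r_k\le1+\frac{\ln k+\ln\ln k+\mathrm O(1)}{k}.$$

*Proof.* Let $h\ge1$ and $h+k\le m$. Let $\tilde H$ equal $H$ up to $t_{h+k}$, and $\ell_{h+k}$ afterwards. Then $\tilde H$ is convex and $\tilde H\le H$. The convex function $\gamma\tilde H-\ell_h$ is negative at $t_h$, and it is nonnegative at $t_{h+k-1}$ by Lemma 5. So it stays nonnegative from there on. This shows that

$$\ell_h\le\gamma H\ \text{ on }[t_{h+k-1},P],\qquad \ell_h\le\gamma\,\ell_{h+k}\ \text{ on }[t_{h+k},P].\tag{6}$$

Now let $t_{i-1}<t\le t_i$. Let $\omega$ be the output sequence to which $\pi_i$ was dealt, and let $I$ be the set of positive indices among $i-k,i-2k,\dots$. By (6),

$$\sum_{h\in I}\ell_h(t)\le(\gamma+\gamma^2+\cdots)H(t)\le10\gamma F(t).\tag{7}$$

For $0<x\le t$, let $j$ be the least index in $I\cup\{i\}$ with $x\le t_j$. By (1),

$$W_\omega(x)\le W_{\pi_j}(x)+\sum_{h\in I,\ t_h<x}w(\pi_h).$$

Integrating over $x$, we get

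$$T_\omega(t)\le T_{\pi_i}(t)+\sum_{h\in I}\big(T_{\pi_h}(t_h)+w(\pi_h)(t-t_h)\big).$$

By (2), (3) and Lemma 6, the first term is at most $(b(1+\delta)+8\delta)F(t)\le(b+10\delta)F(t)$. Similarly, $T_{\pi_h}(t_h)\le(1+9\delta)F(t_h)\le2H(t_h)$. Together with $w(\pi_h)\le(M+1)V_h$, this bounds the summand for $h$ by $(M+1)\ell_h(t)$. By (7), the sum is at most $10(M+1)\gamma F(t)=10\delta F(t)$. ∎

We turn to the running time. If $t_h$ and $t_{h+k-1}$ belonged to the same interval of constancy of $W_\kappa$, we would have $\ell_h(t_{h+k-1})=H(t_{h+k-1})$, contrary to Lemma 5. There are $n$ such intervals, so $m<nk$.

A round of step 1 compares $T_\sigma$ with $bT_{\sigma'}$ for each $\sigma'\in R$, and each comparison takes $\mathrm O(n)$ time. Step 1 therefore takes $\mathrm O(n^2k|R|)$ time, where $|R|=\mathrm O(n^5k^2\log^2n)$. The resulting bound also covers the other steps. Each $t_i$ with $0<i<m$ is the crossing point of a linear piece of some $T_\sigma$ and a linear piece of some $bT_{\sigma'}$. So all numbers have encoding length polynomial in the input length and $k$.

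**Theorem 8** *The portfolio of Theorem 7 can be computed with $\mathrm O(n^7k^3\log^2n)$ arithmetic operations and comparisons, on numbers of polynomial encoding length.* ∎

## 4 Lower Bounds

Both instances in this section have $p_j=L^j$ for an integer $L\ge3$. The jobs with index below $j$ have total length less than $p_j/(L-1)$. Hence, on $(p_j/(L-1),\,p_j]$, the function $W_\sigma$ is constant and equals the weight of the prefix of $\sigma$ that ends with the first job of index at least $j$. It follows that

$$\frac{L-2}{L-1}\,p_jW_\sigma(p_j)\le T_\sigma(p_j)\le p_jW_\sigma(p_j).\tag{8}$$

With $w_j=j$, choosing a portfolio essentially amounts to scheduling contract algorithms on $k$ processors. The optimal ratio for that problem is known to be $\alpha_k=(k+1)^{1+1/k}/k$ [1, 10]. We need the bound for finite instances, so we include a potential argument in the style of Kupavskii–Welzl [9].

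**Theorem 9** *For every $k\ge1$, we have $r_k\ge\alpha_k\ge1+(\ln k+1)/k$.*

*Proof.* The second inequality follows from $\alpha_k=(1+1/k)(k+1)^{1/k}$ and $(k+1)^{1/k}\ge1+(\ln k)/k$.

For the first, let $w_j=j$, take an $r_k$-portfolio of $k$ sequences, and put $\rho=r_k(L-1)/(L-2)$. Since $F(p_j)\le jp_j$, inequality (8) shows that for each $j$ some member has $W_\sigma(p_j)\le\rho j$.

Start from $x_0=0$. While $x_{i-1}<n$, choose a member that minimizes $W_\sigma(p_{x_{i-1}+1})$. Let $c_i$ be this minimum plus one, and let $x_i$ be the first job of that member with index above $x_{i-1}$. Then

$$i\le x_i\le c_i,\qquad c_i\le c_{i+1},\qquad c_i\le\rho(x_{i-1}+2).$$

The process ends with $x_N=n$, and these inequalities force $N\to\infty$ as $n\to\infty$.

Give each member the label $1$. In round $i$, change the label of the chosen member to $c_i$. Its old label is at most $c_i-x_i$, because job $x_i$ comes after every job chosen earlier from that member. For $0\le i<N$, let $\Psi_i$ be the product of the $k$ labels after round $i$, divided by $c_{i+1}^k$. Then $\Psi_i\le1$ and $\Psi_0\ge(2\rho)^{-k}$.

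For $1\le i<N$, put $\zeta=c_{i+1}/c_i$ and $\rho_i=\rho(1+2/i)$. Since $c_{i+1}\le\rho_ix_i$, we have

$$\frac{\Psi_{i-1}}{\Psi_i}\le\zeta^k\Big(1-\frac{\zeta}{\rho_i}\Big)\le\Big(\frac{\rho_i}{\alpha_k}\Big)^k,$$

as the middle expression is largest at $\zeta=k\rho_i/(k+1)$. Multiplying over $i$ and taking $k$th roots gives

$$\frac1{2\rho}\le\frac{N(N+1)}2\Big(\frac\rho{\alpha_k}\Big)^{N-1}.$$

Letting $n\to\infty$ yields $\rho\ge\alpha_k$. Letting $L\to\infty$ then yields $r_k\ge\alpha_k$. ∎

Combined with Theorem 7, this answers the question of Section 1.

**Theorem 10** *For all sufficiently small $\varepsilon>0$, with $\Lambda=\ln(1/\varepsilon)$,*

$$\frac{\Lambda+\ln\Lambda}{\varepsilon}\le K(\varepsilon)\le\frac{\Lambda+2\ln\Lambda+\mathrm O(1)}{\varepsilon}.$$

*Proof.* If $r_k\le1+\varepsilon$, Theorem 9 gives $k\ge(\ln k+1)/\varepsilon$. Applying this three times, we get $k\ge1/\varepsilon$, then $k\ge\Lambda/\varepsilon$, and then $k\ge(\Lambda+\ln\Lambda)/\varepsilon$.

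For a constant $c$ and $k=\lceil(\Lambda+2\ln\Lambda+c)/\varepsilon\rceil$, we have $\ln k+\ln\ln k=\Lambda+2\ln\Lambda+\mathrm o(1)$. If $c$ is large enough, Theorem 7 gives $r_k\le1+\varepsilon$. ∎

Finally, suppose that the due date is random. After the portfolio has been fixed, a distribution of $d$ is announced, and one member must be selected before $d$ is drawn. We compare its expected cost with the least expected cost of any schedule.

**Theorem 11** *For every $k\ge1$, there is an instance with $n=2^{k+1}+2$ jobs with the following property. For any $k$ schedules, there is a distribution on two due dates under which each of them has expected cost more than $6/5$ times the least expected cost.*

*Proof.* Let $L=100$, and let $w_{2i-1}=L^i$ and $w_{2i}=2L^i$ for $i=1,\dots,2^k+1$. The weights increase with the index, so $W_\sigma(p_j)\ge w_j$ for all $\sigma$ and $j$.

Say that $\sigma$ *favors* $i$ if job $2i-1$ precedes all jobs of higher index in $\sigma$. If $\sigma$ favors $i$, then $W_\sigma(p_{2i})\ge\frac32w_{2i}$. Otherwise $W_\sigma(p_{2i-1})\ge2w_{2i-1}$.

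By the pigeonhole principle, some $i<i'$ are favored by exactly the same members among the $k$ given sequences. Put $u=2i-1$ and $v=2i'$. Let $t$ take the values $p_u$ and $p_v$ with probabilities proportional to $1/(w_up_u)$ and $1/(w_vp_v)$. Up to a common factor, the expected cost of $\sigma$ is

$$\frac{T_\sigma(p_u)}{w_up_u}+\frac{T_\sigma(p_v)}{w_vp_v}.$$

Each given sequence favors either both of $i,i'$ or neither. By (8), its value is at least $\frac{98}{99}\cdot\frac52>2.47$. A sequence that begins with $u,v$ has value at most $2+w_u/w_v\le2.005$. The ratio exceeds $6/5$. ∎

## 5 Conclusion

For single machine weighted tardiness, $(1+\mathrm o(1))\varepsilon^{-1}\ln(1/\varepsilon)$ schedules suffice to come within a factor $1+\varepsilon$ of the optimum for every common due date, and this many are necessary in the worst case. No bound independent of $n$ holds for random due dates with two values when $\varepsilon\le1/5$. We leave open whether the term $\ln\ln k$ in Theorem 7, which comes from the factor $M$ in Lemma 6, can be removed. We also leave open whether $\mathrm O(\log n)$ schedules suffice for two-valued due dates when $\varepsilon$ is fixed.

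## References

[1] Bernstein, D. S., Perkins, T. J., Zilberstein, S. & Finkelstein, L., Scheduling contract algorithms on multiple processors, 2002, Proc. 18th National Conference on Artificial Intelligence (AAAI).

[2] Epstein, L., Levin, A., Marchetti-Spaccamela, A., Megow, N., Mestre, J., Skutella, M. & Stougie, L., Universal sequencing on an unreliable machine, 2012, SIAM J. Comput., 41, 565–586.

[3] Gupta, S., Moondra, J. & Singh, M., Balancing notions of equity: trade-offs between fair portfolio sizes and achievable guarantees, 2023, arXiv:2311.03230.

[4] Kabasawa, T., Murata, K. & Shigeno, M., A note on FPTAS for single machine weighted tardiness problem with a common due date, 2008, Discussion Paper No. 1198, Department of Social Systems and Management, University of Tsukuba.

[5] Kacem, I., Fully polynomial time approximation scheme for the total weighted tardiness minimization with a common due date, 2010, Discrete Appl. Math., 158, 1035–1040.

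[6] Kellerer, H. & Strusevich, V. A., A fully polynomial approximation scheme for the single machine weighted total tardiness problem with a common due date, 2006, Theoret. Comput. Sci., 369, 230–238.

[7] Kianfar, K. & Moslehi, G., A note on "Fully polynomial time approximation scheme for the total weighted tardiness minimization with a common due date", 2013, Discrete Appl. Math., 161 (13–14).

[8] Kovalyov, M. Y. & Kubiak, W., A fully polynomial approximation scheme for the weighted earliness-tardiness problem, 1999, Operations Research, 47, 757–761.

[9] Kupavskii, A. & Welzl, E., Lower bounds for searching robots, some faulty, 2018, Proc. ACM Symposium on Principles of Distributed Computing.

[10] López-Ortiz, A., Angelopoulos, S. & Hamel, A. M., Optimal scheduling of contract algorithms for anytime problem-solving, 2014, J. Artificial Intelligence Res., 51, 533–554.

[11] Purohit, M., Svitkina, Z. & Kumar, R., Improving online algorithms via ML predictions, 2018, Advances in Neural Information Processing Systems, 31.

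[12] Smith, W. E., Various optimizers for single stage production, 1956, Naval Res. Logistics Quart., 3, 59–66.

[13] Yuan, J., The NP-hardness of the single machine common due date weighted tardiness problem, 1992, Systems Sci. Math. Sci., 5, 328–333.
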